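\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Optimal Hexagonal Layout of Transshipment Facilities:\\ A Short Proof from the Area of a Spherical Cap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that hexagonal service regions minimize the sum of set-up, delivery and replenishment costs in the transshipment model of Xie and Ouyang. Under the Euclidean metric, we put a sphere around each facility and measure the part that lies above its service region. By Archimedes' formula for a spherical cap, the number of sides controls the slope of this quantity, suitably normalized, and the tour length controls its size. An argument about a single sign change then shows that regular hexagons are optimal without inbound cost. The same argument shows that elongated cyclic hexagons are optimal with inbound cost, as Chen and Xie recently proved by constructing Lagrange multipliers. No symmetrization, multiplier or second derivative is needed. Under the rectilinear metric, the overlap of two squares is enough to give the optimal layout.
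\end{abstract}

\section{Introduction}\label{sec:intro}

Facility location and vehicle routing pull the design of a distribution system in opposite directions. Customers are served best by evenly spread facilities, whereas the truck that replenishes the facilities prefers closely spaced stops. \citet{Cachon} and \citet{CJ} studied this trade-off for continuously distributed demand, and \citet{XO} asked which layout resolves it best on an infinite homogeneous plane.

The model is the following. A \emph{system} consists of a bounded market $\Omega\subset\Re^2$ of area $A>0$ with uniform demand, and $N\ge2$ distinct facilities $x_1,\dots,x_N$, which a closed tour of length $L$ visits in this order. A customer at $x$ is served over the distance $d(x)=\min_i\|x-x_i\|$. All lengths are Euclidean, or all are rectilinear ($L_1$). For given $f,\kappa>0$ and $r\ge0$, the cost per unit area is\footnote{This is objective (4) of \citet{XO}. The factor $f$ in the inbound term is missing from that display but present in their cost formulas (11) and (17).}
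\begin{equation}\label{eq:z}
z=\frac{fN}{A}+\kappa f\Big(\bar d+r\,\frac LN\Big),\qquad \bar d=\frac1A\int_\Omega d(x)\,dx .
\end{equation}
The optimal cost $z^*$ on the infinite plane is the infimum of $\liminf z$ over sequences of systems with $N\to\infty$. In the Euclidean case, as in \citet{XO}, systems are required to have the following property.

\begin{property}\label{prop:sides}
Each service region $\mathcal A_i=\{x\in\Omega:\|x-x_i\|=d(x)\}$ is a convex polygon with $x_i$ in its interior, and the numbers of sides satisfy $\sum_i n_i\le6N$.
\end{property}

This holds automatically for facilities inside a square, or inside any convex polygon with at most six sides; Appendix~\ref{app:sides} recalls the classical count. Our upper bounds use square markets, so $z^*$ is unchanged if only squares are admitted.

The case $r=0$ has a long history. Optimality of the regular hexagon, the planar case of the conjecture of \citet{Gersho}, follows from the theorem on sums of moments of \citet{FT}. Proofs in various degrees of generality are due to \citet{BS}, \citet{Newman}, \citet{HM}, \citet{Gruber} and \citet{MB}. The main result of \citet{XO} covers this case and extends it to $r>0$. With $Z(\gamma)=3f(\kappa\gamma/2)^{2/3}$, and with the explicit functions $g$ and $\bar g$ given in \eqref{eq:g} and \eqref{eq:gbar} below, it has three parts:
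\begin{itemize}
\item[(a)] For the Euclidean metric and $r=0$, regular hexagons are optimal.
\item[(b)] For the Euclidean metric and $r\ge0$, $Z(1/g(\infty,r))\le z^*\le Z(1/g(6,r))$. The upper bound is the cost of elongated cyclic hexagons, which were found numerically to be within $0.3\%$ of optimal.
\item[(c)] For the $L_1$ metric and $r\ge0$, $z^*=Z(1/\bar g(r))$. This is the cost of elongated hexagons, which become squares when $r=0$.
\end{itemize}
They conjectured that the upper bound in (b) is exact. \citet{CX} proved this, in a formulation with fixed facility density, and theirs is the work closest to ours. They combine the side count with the overlaps of discs centered at consecutive stops, and they solve Abel integral equations to obtain Lagrange multipliers for the resulting relaxation.

This paper proves (a), (b) and (c) from first principles, with (b) in its exact form. We owe to \citet{CX} the idea of letting the tour enter through overlaps at small radii while the side count does the rest, and the Abel transform appears in their work before ours. What is new here, to our knowledge, is to state both constraints for spheres instead of discs. The optimal hexagon is then described by a piecewise linear function, and any system can be compared with it directly. The remaining tools are classical: Archimedes' formula, the monotonicity of surface area for convex subsets, and comparison by sign changes \citep{KN}. Lifting discs to balls was used for a different problem by \citet{BC}.

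Section~\ref{sec:zero} proves (a), Section~\ref{sec:euclid} proves (b), and Section~\ref{sec:L1} proves (c). Section~\ref{sec:disc} compares the argument with earlier ones, and Section~\ref{sec:concl} concludes. The lemmas are proved in the appendix.

\section{Regular Hexagons under Euclidean Metric: Negligible Inbound Cost}\label{sec:zero}

We show that no system serves more customers within any given distance than regular hexagons do. We write $|\cdot|$ for area and $u_\pm=\max(\pm u,0)$.

\begin{definition}
For $t\ge0$, the \emph{coverage} and the \emph{lifted coverage} of a system are
\[
U(t)=|\{x\in\Omega:d(x)<t\}|,\qquad
J(t)=\int_{\{x\in\Omega:\,d(x)<t\}}\frac{dx}{\sqrt{t^2-d(x)^2}} .
\]
For a single region $P$ served from the origin we write $U_P$ and $J_P$.
\end{definition}

Both quantities are sums over the service regions. Geometrically, $tJ_P(t)$ is the area of the part of the upper hemisphere of radius $t$ that lies above $P$. Archimedes' formula gives our first lemma.

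\begin{lemma}\label{lem:cap}
Let $P$ be a convex $n$-gon with the origin in its interior. Then $J_P$ is continuous, $J_P(t)\le2\pi t$, and $J_P(t)+(n-2)\pi t$ is nondecreasing. If all vertices are at distance $R$ from the origin and the sides are at distances $h_1,\dots,h_n$, then
\[
J_P(t)=2\pi t-\pi\sum_{j=1}^n(t-h_j)_+\qquad(0\le t\le R).
\]
\end{lemma}

Summing over the service regions and using $\sum_i(n_i-2)\le4N$, we find that
\begin{equation}\label{eq:slope}
J(t)\le2\pi Nt,\qquad\text{and}\qquad J(t)+4\pi Nt\ \text{ is nondecreasing.}
\end{equation}

To return from $J$ to $U$, we use the Abel transform
\begin{equation}\label{eq:T}
Tu(t)=\frac2\pi\int_0^t u\big(\sqrt{t^2-y^2}\big)\,dy=\frac2\pi\int_0^t\frac{s\,u(s)}{\sqrt{t^2-s^2}}\,ds .
\end{equation}
Since $\int_0^c(c^2-y^2)^{-1/2}dy=\pi/2$ for every $c>0$, exchanging the order of integration gives $TJ=U$. The second lemma is a property of $T$ alone.

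\begin{lemma}\label{lem:sign}
Let $u$ be continuous on $[0,R]$, nonpositive on $[0,b]$ and nondecreasing on $[b,R]$. If $Tu(R)\le0$, then $Tu\le0$ on $[0,R]$.
\end{lemma}

Now let $H$ be the regular hexagon of area $A/N$ centered at the origin, with inradius $b$ and circumradius $R$, and put $u=J-NJ_H$. By Lemma~\ref{lem:cap}, $J_H$ equals $2\pi t$ on $[0,b]$ and has slope $-4\pi$ on $[b,R]$. So \eqref{eq:slope} says that $u$ is nonpositive on $[0,b]$ and nondecreasing on $[b,R]$. Moreover $Tu(R)=U(R)-A\le0$. Lemma~\ref{lem:sign} gives $U\le NU_H$ on $[0,R]$, and beyond $R$ we have $U\le A=NU_H$.

Thus the delivery distance in the system is stochastically at least as large as that in $H$. This proves the theorem on sums of moments.

\begin{proposition}\label{prop:regular}
For every Euclidean system and every nondecreasing $\varphi:[0,\infty)\to\Re$,
\[
U\le NU_H\qquad\text{and}\qquad\int_\Omega\varphi(d(x))\,dx\ge N\int_H\varphi(\|x\|)\,dx,
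\]
where $H$ is the centered regular hexagon of area $A/N$. In particular, taking $\varphi(t)=t$, regular hexagons are optimal when $r=0$.
\end{proposition}

The case of equality is also immediate. Equality for $\varphi(t)=t$ forces $U=NU_H$, so each $\mathcal A_i$ contains the disc of radius $b$ about $x_i$ and lies in the disc of radius $R$. Each side then subtends an angle of at most $\pi/3$ at its facility. There are at most $6N$ sides, so all these angles equal $\pi/3$ and every $\mathcal A_i$ is congruent to $H$.

\section{Cyclic Hexagons under Euclidean Metric: Non-Negligible Inbound Cost}\label{sec:euclid}

We first compute the cost of the layout proposed by \citet{XO}. We then repeat the argument of Section~\ref{sec:zero}, with one more inequality, to show that no system does better.

\subsection{Upper Bound}

A \emph{row hexagon} has vertices $(0,\pm R)$ and $(\pm w/2,\pm q)$, where $w>0$ and $0\le q<R$. Its area is $w(R+q)$, and it tiles the plane in horizontal rows under the translations generated by $(w,0)$ and $(w/2,R+q)$. For any region $K$ of horizontal width $w$, put
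\[
m(K)=\frac1{|K|}\int_K\|x\|\,dx,\qquad G(K)=\frac{m(K)+rw}{\sqrt{|K|}} .
\]
The coefficient $G(K)$ does not change under scaling. The best scale is given by the inequality of arithmetic and geometric means: for $a,\gamma>0$,
\begin{equation}\label{eq:amgm}
\frac fa+\kappa f\gamma\sqrt a\ge Z(\gamma),\qquad\text{with equality at } a=(\kappa\gamma/2)^{-2/3}.
\end{equation}
Driving along the rows of the tiling yields the following bound.

\begin{lemma}\label{lem:upper}
Under either metric, $z^*\le Z(G(H))$ for every row hexagon $H$.
\end{lemma}

A \emph{cyclic hexagon} is a row hexagon with $w=2R\cos\alpha$ and $q=R\sin\alpha$, where $\pi/6\le\alpha<\pi/2$. Two of its sides are at distance $w/2$ from the origin. The other four are at distance $b=R\cos\frac{\pi-2\alpha}4\ge w/2$. For later comparison we also consider the \emph{truncated disc} $\{y:\|y\|\le R,\ |y_1|\le R\cos\alpha\}$, where $0\le\alpha<\pi/2$. We label these two families $n=6$ and $n=\infty$, and set
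\[
(\beta,S)=\begin{cases}\big(\frac{\pi-2\alpha}4,\ \sin2\alpha+2\sin2\beta\big),&n=6,\\[2pt]
\big(0,\ \sin2\alpha+\pi-2\alpha\big),&n=\infty,\end{cases}
\qquad p(x)=\frac{\cos^2x}{\sin x}\log\tan\Big(\frac\pi4+\frac x2\Big),
\]
with $p(0)=1$. In both cases $S$ is the area when $R=1$. The next lemma recovers the formulas of \citet{XO}. It serves only to evaluate the optimal cost.

\begin{lemma}\label{lem:angle}
In each family, $G$ is minimized exactly at the unique root $\alpha$ of $(p(\beta)-p(\alpha))\sin\alpha=rS$. The minimum is $1/g(n,r)$, where, at this root,
\begin{equation}\label{eq:g}
g(n,r)=\frac{3\sqrt S}{1+p(\beta)+4r\cos\alpha}.
\end{equation}
\end{lemma}

Lemmas~\ref{lem:upper} and~\ref{lem:angle} give $z^*\le Z(1/g(6,r))$.

\subsection{Lower Bound}

Place balls of radius $t$ around the facilities one at a time, in the order of the tour. A leg of length $\ell$ adds at most $2\pi t\ell$ to the surface area of their union. This leads to the only fact about the tour that we need.

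\begin{lemma}\label{lem:tour}
Every Euclidean system satisfies $J(t)\le\pi L+2\pi t$ for all $t\ge0$.
\end{lemma}

Given a system, we look for a cyclic hexagon $H$, of width $w$, such that
\begin{equation}\label{eq:cover}
|H|=\frac AN,\qquad w\le\frac LN,\qquad U(t)\le NU_H(t)+\pi t^2\quad\text{for all }t\ge0 .
\end{equation}
If the regular hexagon of area $A/N$ has width at most $L/N$, it qualifies by Proposition~\ref{prop:regular}. Otherwise we can choose $H$ with $|H|=A/N$ and $w=L/N$, because $w^2/|H|=2\cos\alpha/(1+\sin\alpha)$ decreases continuously to $0$. Put
\[
u(t)=J(t)-NJ_H(t)-2\pi\min(t,b).
\]
We check the three hypotheses of Lemma~\ref{lem:sign}, reading $J_H$ from Lemma~\ref{lem:cap}.
\begin{itemize}
\item On $[0,b]$ we have $NJ_H(t)=\min(2\pi Nt,\pi L)$, so $u\le0$ by \eqref{eq:slope} and Lemma~\ref{lem:tour}.
\item On $[b,R]$ the slope of $J_H$ is $-4\pi$, so $u$ is nondecreasing by \eqref{eq:slope}.
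\item Finally, $Tu(R)\le U(R)-A\le0$.
\end{itemize}
Hence $Tu\le0$ on $[0,R]$. Since $T$ preserves order and maps $2\pi t$ to $\pi t^2$, the last inequality in \eqref{eq:cover} holds for $t\le R$. For $t>R$ it is trivial. We have proved the following.

\begin{proposition}\label{prop:cyclic}
For every Euclidean system there is a cyclic hexagon $H$ that satisfies \eqref{eq:cover}.
\end{proposition}

Integrating over $t$ turns coverage into cost, and the term $\pi t^2$ causes a relative error of order $1/N$.

\begin{lemma}\label{lem:cost}
Under either metric, suppose that a row hexagon $H\subset\{\|x\|\le R\}$ satisfies \eqref{eq:cover}, and let $0<\gamma\le G(H)$. Then
\[
\bar d+r\frac LN\ge\gamma_N\sqrt{\frac AN},\qquad\text{where }\ \gamma_N=\gamma\Big(1-\frac{64\pi\gamma^2}{3N}\Big).
\]
\end{lemma}

Take $\gamma=1/g(6,r)$. By \eqref{eq:z} and \eqref{eq:amgm}, every system with $\gamma_N>0$ has $z\ge Z(\gamma_N)$. As $N\to\infty$, this meets the upper bound.

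\begin{proposition}\label{prop:euclid}
Under the Euclidean metric, for every $r\ge0$,
\[
z^*=3\sqrt[3]{\frac{\kappa^2f^3}{4g^2(6,r)}} .
\]
This cost is attained by cyclic hexagons with area $(2g(6,r)/\kappa)^{2/3}$ and the angle given in Lemma~\ref{lem:angle}. They are regular when $r=0$.
\end{proposition}

\subsection{Comparison with the Idealized Service Region}

Given a cyclic hexagon $H$, let $K$ be the truncated disc with the same width and area. It exists because $H$ contains the disc of radius $w/2$. Both regions lie in the same strip, so every point of $H\setminus K$ is farther from the origin than every point of $K\setminus H$. Hence $G(K)\le G(H)$, and so $g(\infty,r)\ge g(6,r)$. This recovers the lower bound in (b).

\begin{corollary}
Under the Euclidean metric, $Z(1/g(\infty,r))\le z^*=Z(1/g(6,r))$.
\end{corollary}

\section{Optimal Layout under $L_1$ Metric}\label{sec:L1}

No lifting is needed here, because a truncated $L_1$ ball
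\begin{equation}\label{eq:L1hex}
H=\{y:|y_1|+|y_2|\le R,\ |y_1|\le w/2\},\qquad 0<w\le2R,
\end{equation}
is already a row hexagon, with $q=R-w/2$. For $t\le R$ its coverage is
\[
U_H(t)=\psi_t(w):=2t^2-\tfrac12(2t-w)_+^2 ,
\]
which is nonnegative and concave in $w\ge0$.

\subsection{Negligible Inbound Cost}

Let $H$ be the $L_1$ ball of area $A/N$, so that $w=2R=\sqrt{2A/N}$. A ball of radius $t$ has area $2t^2$, so $U(t)\le\min(2Nt^2,A)=NU_H(t)$, and therefore $\bar d\ge m(H)$.

\begin{proposition}
Under the $L_1$ metric with $r=0$, squares whose diagonals are horizontal and vertical are optimal service regions.
\end{proposition}

\subsection{Non-Negligible Inbound Cost}

If $L/N\ge\sqrt{2A/N}$, the square above satisfies \eqref{eq:cover}. Otherwise take $H$ of the form \eqref{eq:L1hex} with $w=L/N$ and area $A/N$. In the coordinates $y_1\pm y_2$, which double areas, a ball of radius $t$ is an axis-parallel square of side $2t$, and a leg of length $\ell$ shifts each coordinate by at most $\ell$. The balls at the two ends of the leg therefore share an area of at least $\frac12(2t-\ell)_+^2$, and the second adds at most $\psi_t(\ell)$ to the union. (This is the union bound of \citealp{Hunter}, along a path.) If $\ell_1,\dots,\ell_N$ are the leg lengths, Jensen's inequality gives
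\[
U(t)\le2t^2+\sum_{i=1}^N\psi_t(\ell_i)\le2t^2+N\psi_t(w).
\]
So \eqref{eq:cover} holds again, the range $t>R$ being trivial. By Lemmas~\ref{lem:upper} and~\ref{lem:cost}, $z^*=Z(\min G)$, with the minimum taken over the hexagons \eqref{eq:L1hex}.

To find this minimum, scale to $w=2$ and write $R=1+\tan\alpha$ and $v=1+2\tan\alpha\ge1$. Then $|H|=2v$ and $\int_H\|x\|\,dx=\int_0^R4t\min(t,1)\,dt=(3v^2+6v-1)/6$, so
\[
G=\frac{3v^2+(6+24r)v-1}{6(2v)^{3/2}} .
\]
The derivative has the sign of $(v-1)^2/v-8r$, which increases on $v\ge1$. The minimum is therefore at $(v-1)^2=8rv$, that is, at $\tan\alpha=2r+\sqrt{2r+4r^2}$. There $G=1/\bar g(r)$, where
\begin{equation}\label{eq:gbar}
\bar g(r)=\frac{3(2v)^{3/2}}{3v^2+1}=\frac{3(2\cos\alpha)^{1/2}(2\sin\alpha+\cos\alpha)^{3/2}}{3\sin2\alpha-2\cos2\alpha+4}.
\end{equation}

\begin{proposition}\label{prop:L1}
Under the $L_1$ metric, for every $r\ge0$,
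\[
z^*=3\sqrt[3]{\frac{\kappa^2f^3}{4\bar g^2(r)}} .
\]
This cost is attained by the hexagons \eqref{eq:L1hex} with area $(2\bar g(r)/\kappa)^{2/3}$ and $\tan\alpha=2r+\sqrt{2r+4r^2}$.
\end{proposition}

\section{Discussion}\label{sec:disc}

\subsection{Comparison with Earlier Proofs}

For (a), the simplest earlier proof we know is that of \citet{Gruber}. It has two substantial steps. The first is Fejes T\'oth's moment lemma, which says that the centered regular polygon is best for a given area and number of sides. The second is a verification that the cost of this polygon is jointly convex in the two parameters. \citet{XO} follow a similar plan, with a symmetrization of triangles and two concavity checks. Section~\ref{sec:zero} needs neither step. It never optimizes an individual region, and Lemmas~\ref{lem:cap} and~\ref{lem:sign} are proved without differentiating anything.

For the exact form of (b), the only earlier proof we know is that of \citet{CX}, whose lower bound takes two sections and two appendices. It constructs three scalar multipliers and a multiplier function, verifies an inequality for every possible triangle, and matches the multipliers with the routing weight. Here the exact form needs only one geometric fact beyond (a), namely Lemma~\ref{lem:tour}. Proposition~\ref{prop:cyclic} does not involve $r$ and holds at every radius. With $A=N$, Lemma~\ref{lem:cost} gives their finite lower bound with an explicit constant.

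For (c), \citet{XO} straighten the tour and then reshape and equalize the regions. One union bound and Jensen's inequality replace these deformations.

\subsection{Scope}

The figure of $0.3\%$ in \citet{XO} is a numerical comparison of their two bounds. We do not recompute it, since Proposition~\ref{prop:euclid} shows that the optimality gap is zero. Their auxiliary comparison of cyclic $n$-gons, which served to select the hexagon as a candidate, is likewise not needed. We do not treat their extension to inventory costs.

\section{Conclusion}\label{sec:concl}

This paper derives the optimal transshipment layouts for both metrics by comparing coverage at every radius. In the Euclidean case, the tour bounds the lifted coverage from above and the side count bounds its slope from below. A cyclic hexagon meets the bounds on size up to its outer sides and the bound on slope from there to its vertices, which is why it is optimal. Whether other norms admit an equally simple lifting is a question for further work.

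\appendix
\section{Proofs of the Lemmas and the Side Count}

\subsection{Proof of Lemma~\ref{lem:cap}}
\begin{proof}
Let $\rho(\theta)$ be the distance from the origin to $\partial P$ in direction $\theta$. In polar coordinates,
\[
J_P(t)=2\pi t-\int_0^{2\pi}\sqrt{(t^2-\rho(\theta)^2)_+}\,d\theta ,
\]
which is continuous and at most $2\pi t$. Along a line at distance $h$ we have $\rho=h\sec\theta$, with $\theta$ measured from the normal. The whole line would contribute
\[
\int_{-\pi/2}^{\pi/2}\sqrt{(t^2-h^2\sec^2\theta)_+}\,d\theta=\pi(t-h)_+ .
\]
Indeed, $t$ times this integral is the area of the hemisphere beyond the line. That part is half of a spherical cap, and the cap has area $2\pi t(t-h)_+$ by Archimedes' formula.

Write each side as its whole line, at distance $h_j$, minus its two extensions. This gives
\[
J_P(t)=2\pi t-\pi\sum_{j=1}^n(t-h_j)_++E(t),
\]
where $E(t)$ is the sum of the integrals over the extensions. The integrands are nondecreasing in $t$, hence so is $J_P(t)+(n-2)\pi t=\pi\sum_j\min(t,h_j)+E(t)$. If all vertices lie on the circle of radius $R$, the extensions lie outside it, so $E(t)=0$ for $t\le R$.
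\end{proof}

\subsection{Proof of Lemma~\ref{lem:sign}}
\begin{proof}
Suppose that $Tu(t)>0$ for some $t<R$. Then $u$ is positive somewhere in $[0,t]$, and hence on all of $[t,R]$. So $u_-$ vanishes on $[t,R]$, and the second integral in \eqref{eq:T} shows that $Tu_-(R)\le Tu_-(t)$. The function $u_+$ is nonnegative and nondecreasing, so the first integral shows that $Tu_+(R)\ge Tu_+(t)$. Thus $Tu(R)\ge Tu(t)>0$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}
\begin{proof}
Scale $H$ to the optimal area in \eqref{eq:amgm} for $\gamma=G(H)$. Let $\Omega$ be an axis-parallel square of side $s\to\infty$, and put a facility at the center of each tile contained in $\Omega$. The rest of $\Omega$ has area $O(s)$ and lies within a bounded distance of the facilities. So $N/A\to1/|H|$ and $\bar d\le m(H)+o(1)$. Traverse the $O(s)$ rows in alternating directions and return to the start. Then $L=Nw+O(s)$, and so $z\le Z(G(H))+o(1)$.
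\end{proof}

\subsection{Proof of Lemma~\ref{lem:angle}}
\begin{proof}
Take $R=1$, let $M$ be the integral of $\|x\|$ over the region, and put $D=p(\beta)-p(\alpha)$. An isosceles triangle with unit legs and apex angle $2x$ at the origin contributes $F(x)/3$ to $M$, where
\[
F(x)=\cos^3x\int_{-x}^x\sec^3\theta\,d\theta=\sin x\cos x\,(1+p(x)),\qquad F'(x)=2-3\sin^2x\,(1+p(x)).
\]
Thus $3M=2F(\alpha)+4F(\beta)$ for $n=6$, and $3M=2F(\alpha)+2(\pi-2\alpha)$ for $n=\infty$. In both cases, with derivatives now taken in $\alpha$,
\begin{gather*}
3M=S(1+p(\beta))-D\sin2\alpha,\qquad S'=4(\sin^2\beta-\sin^2\alpha),\\
M'=\tfrac12S'(1+p(\beta))+2D\sin^2\alpha .
\end{gather*}
Differentiating $G=MS^{-3/2}+2r\cos\alpha\,S^{-1/2}$ gives
\[
S^{3/2}G'=(2S\sin\alpha+S'\cos\alpha)\Big(\frac{D\sin\alpha}S-r\Big).
\]
The first factor equals $2(S-\sin2\alpha)\sin\alpha+4\sin^2\beta\cos\alpha$, which is positive for $0<\alpha<\pi/2$. The expansion $p(x)=1-\sum_{k\ge1}\frac{2}{4k^2-1}\sin^{2k}x$ shows that $p$ is strictly decreasing. So as $\alpha$ runs through its range, $D$ increases strictly from $0$, while $S$ decreases to $0$ because $\beta\le\alpha$. Hence $D\sin\alpha/S$ increases strictly from $0$ to $\infty$. It equals $r$ at exactly one point, which minimizes $G$. There $3M/S=1+p(\beta)-2r\cos\alpha$, and \eqref{eq:g} follows.
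\end{proof}

\subsection{Proof of Lemma~\ref{lem:tour}}
\begin{proof}
Let $t>0$, let $B_i\subset\Re^3$ be the closed ball of radius $t$ about $(x_i,0)$, and put $V_i=B_1\cup\dots\cup B_i$. Write $\sigma(V)$ for the area of $\partial V$. Distinct spheres meet in sets of area zero. Apart from such sets, $\partial V_{i-1}\cup\partial B_i$ splits into $\partial V_i$ and $\partial(V_{i-1}\cap B_i)$, so
\[
\sigma(V_i)-\sigma(V_{i-1})=4\pi t^2-\sigma(V_{i-1}\cap B_i).
\]
The set $V_{i-1}\cap B_i$ contains the convex lens $B_{i-1}\cap B_i$. The lens is bounded by two caps of total area $4\pi t(t-\ell_i/2)_+$, where $\ell_i=\|x_i-x_{i-1}\|$. A compact set has at least the surface area of any convex body inside it, because the nearest-point map onto that body is $1$-Lipschitz and sends the outer boundary onto the inner one. Therefore $\sigma(V_i)-\sigma(V_{i-1})\le2\pi t\ell_i$, and $\sigma(V_N)\le4\pi t^2+2\pi tL$.

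Since $x_i$ is a nearest facility on $\mathcal A_i$, the parts of $\partial B_i$ above and below $\mathcal A_i$ belong to $\partial V_N$. Hence $2tJ(t)\le\sigma(V_N)$, which proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cost}}
\begin{proof}
Put $\mu=\gamma\sqrt{A/N}$, so that $\mu\le m(H)+rL/N$. The claim is that $\bar d+rL/N\ge\mu-\pi(4\mu)^3/(3A)$. By \eqref{eq:cover}, for every $t>0$,
\[
\bar d\ge\int_0^t\Big(1-\frac{U(s)}A\Big)ds\ge\int_0^t\Big(1-\frac{U_H(s)}{|H|}\Big)ds-\frac{\pi t^3}{3A}.
\]
If $R\le4\mu$, take $t=R$; the last integral is then $m(H)$. If $R>4\mu$, take $t=2\mu$. Since $U_H(s)\le2ws$ and $|H|\ge wR$, the last integral is at least $t-t^2/R\ge\mu$. The claim follows in both cases.
\end{proof}

\subsection{Property~\ref{prop:sides} for Polygonal Markets}\label{app:sides}
\begin{proof}
Let $\Omega$ be a convex $k$-gon, $k\le6$, with the facilities in its interior. Each $\mathcal A_i$ is an intersection of half-planes that contain $x_i$ in their interiors. Group the corners of the $\mathcal A_i$ by location. At a point that is not a vertex of $\Omega$, either at least three corners share a total angle of $2\pi$, or at least two share a total angle of $\pi$. At the vertices of $\Omega$, at least $k$ corners share a total angle of $(k-2)\pi\le2\pi k/3$. The average corner angle is therefore at most $2\pi/3$. Thus $\pi\sum_i(n_i-2)\le\frac{2\pi}3\sum_in_i$, which is $\sum_in_i\le6N$.
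\end{proof}

\end{document}
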